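# Online Mean Estimation with a Dishonest Majority under Long-term Moment Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online mean estimation when most of the data sources are adversarial. In each of $T$ rounds, $n$ sensors report a new block of coordinates, and the learner must commit to an estimate of the corresponding block of the mean. Only an $\alpha$ fraction of the sensors are honest. For $\alpha\le 1/2$ the mean is not identifiable, so the learner maintains a short list of trajectories, one of which must be accurate over the whole horizon. Existing online guarantees require the dishonest fraction to be below a small constant. For honest data with covariance at most $\sigma^2I$, we give a deterministic polynomial-time algorithm that maintains at most $4/\alpha$ trajectories and has total Euclidean error $O(\sigma/\sqrt\alpha)$, whatever the horizon and the dimension. Both quantities are optimal up to constants, even for a learner who sees all the data in advance. The result follows from a general reduction: under a bound on the $p$-th moments, any offline list decoder with error $r$ yields an online one with error $O_p(r+\sigma\alpha^{-1/p})$. We also show that one trusted sensor removes the need for a list.

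## 1 Introduction

Online robust mean estimation models a learner who solves a sequence of estimation tasks using the same untrusted sources (Kane et al., 2024). At round $t$, each of $n$ sensors reports a vector $x_{i,t}$, and the learner irrevocably estimates the mean $\mu_t$ of the honest reports. The honest reports may be arbitrarily dependent across rounds. The other sensors may collude, and may behave well for a long time before deviating. The goal is to keep the total error over all $T$ rounds close to that of an offline estimator, which sees every round before answering.

Such problems arise in federated learning, crowdsourcing and sensor networks. In open systems, where identities are cheap, the honest sources can be a minority. Offline, this regime is handled by *list decoding*: the learner returns $O(1/\alpha)$ candidates, one of which is close to the mean of the honest $\alpha$ fraction (Charikar et al., 2017). Offline list decoders form and prune their lists after seeing every coordinate, whereas an online learner can never revise a trajectory or add a new one. To our knowledge, it was not known whether online estimation with a dishonest majority is possible with error and list size independent of the horizon, even with unlimited computation.

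We settle this question using a potential argument that resembles the method that Sarkar et al. (2025) developed for online learning with long-term budgets. They price each unit of consumption by the derivative of a Lyapunov function and telescope the drift against a fixed benchmark. Here the benchmark is the honest set. There are two budgets, the number of trajectories and the amount of honest data that may be discarded, and one Lyapunov function pays for both. We make two contributions.

1. **A reduction from online to offline list decoding.** Suppose that the honest data have $p$-th moments at most $\sigma^p$, and that an offline routine returns a list, of any length, with error $r$. Theorem 6 gives a deterministic online algorithm with at most $(1+\varepsilon)^2/\alpha$ trajectories and error $O_{p,\varepsilon}(r+\sigma\alpha^{-1/p})$.

2. **Optimal rates with a dishonest majority.** For $\alpha\le 1/2$ and every fixed $p\ge2$, the minimax online error with $O(1/\alpha)$ trajectories is $\Theta(\sigma\alpha^{-1/p})$. For $p=2$ we attain it in deterministic polynomial time. Appendix C attains the $p=2$ rate with a single trajectory and no knowledge of $\alpha$, given one trusted sensor.

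Section 2 discusses earlier work, and Section 3 states the problem and illustrates its difficulties. Section 4 introduces the structural condition that our algorithm enforces. Section 5 contains the algorithm and its analysis, Section 6 gives the lower bounds, and Section 7 lists what remains open.

## 2 Related Work

**Online Robust Mean Estimation:** The closest work is that of Kane et al. (2024), who introduced the model. When the dishonest fraction $\epsilon$ is below a small constant, their online filter has error $O(\sigma\sqrt\epsilon\log T)$ under bounded covariance. They remove the dependence on $T$ when the rounds are independent, using exponentially many sensors. Their algorithms output one trajectory, which cannot succeed once half of the sensors are dishonest. Offline, optimal rates up to this breakdown point are attainable in polynomial time (Chen et al., 2024).

**Offline List Decoding:** Charikar et al. (2017) gave the first efficient list decoder for the mean, and introduced the semi-verified model that we use in Appendix C. The optimal error $O(\sigma/\sqrt\alpha)$ is attained by Cherapanamjeri et al. (2020) and Diakonikolas et al. (2021). Stronger distributional assumptions allow smaller errors (Diakonikolas et al., 2018; Kothari et al., 2018).

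Our algorithm splits the data into overlapping parts and downweights outliers. These are the two operations of the *multifilter* of Diakonikolas et al. (2018, 2020). Its analyses bound the number of parts by a pure power of their masses (see also Diakonikolas et al., 2022). This gives a list longer than $O(1/\alpha)$, or logarithmic factors in the error, or both. Offline, a long list can be shortened at the end. We need the optimal list size and the optimal error to hold together throughout the run.

**Lyapunov Methods for Long-term Constraints:** Drift arguments are classical in network control (Neely, 2010), and Sinha and Vaze (2024) used them to obtain optimal bounds for constrained online convex optimization. Sarkar et al. (2025) treat benchmarks that satisfy a budget only over the whole horizon, using exponential and power-law Lyapunov functions. Our pricing rule resembles theirs. They also obtain linear minorants of non-convex functions from convex surrogates, and characterize the admissible functions through Fenchel conjugates. A convex surrogate and its conjugate likewise appear in the analysis of our output rule. Algebraically, that rule is a one-step matrix completion of the kind found in Parrott's theorem (Parrott, 1978) and in $H^\infty$ filtering (Hassibi et al., 1999).

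## 3 Problem Formulation

There are $n$ sensors and $T$ rounds. At round $t$, sensor $i$ reports a block $x_{i,t}\in\mathbb R^{d_t}$. Its full stream is $x_i=(x_{i,1},\dots,x_{i,T})\in\mathbb R^d$. For any vector $x$, we write $x_{s:t}$ for its blocks $s,\dots,t$. All norms are Euclidean. Fix $\alpha\in(0,1]$, $\sigma>0$ and a real number $p\ge2$.

**Definition 1.** A set $S\subseteq[n]$ and a target $\mu\in\mathbb R^d$ form an *honest pair* if $|S|\ge\alpha n$ and

$$
\frac1{|S|}\sum_{i\in S}|\langle v,x_i-\mu\rangle|^p\le\sigma^p\qquad\text{for all unit }v\in\mathbb R^d. \tag{1}
$$

Nothing is assumed about the sensors outside $S$. The learner knows $\alpha,\sigma,p$ and has $L$ *slots*. After seeing the reports of round $t$, it writes a block $\hat\mu^{(l)}_t$ into each slot $l\in[L]$, and this block is never changed. Its error is

$$
\mathrm{Err}_T=\sup_{(S,\mu)\text{ honest}}\ \min_{l\in[L]}\Big(\sum_{t=1}^T\|\hat\mu^{(l)}_t-\mu_t\|^2\Big)^{1/2}.
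$$

We wish to bound both $L$ and $\mathrm{Err}_T$. By rescaling, we take $\sigma=1$ in the algorithms and proofs. Running times are in the real-arithmetic model, with eigendecomposition counted as a polynomial-time operation.

**Remarks:** Condition (1) is a long-term constraint, since $v$ may spread over all rounds. It implies the same condition for every prefix, and, by Jensen's inequality, the same condition with $p=2$.

The formulation also covers random data. Among $n'\ge d$ independent samples from a distribution with mean $\mu$ and covariance at most $I$, some half satisfies (1) with $p=2$ and $\sigma=O(1)$, with probability $1-e^{-\Omega(n')}$ (Charikar et al., 2017). Thus $O(d/\alpha)$ sensors suffice.

### 3.1 A Motivating Example: A Review Panel with Fake Accounts

A company asks a fixed panel to rate one new feature per round, and must act on each rating immediately. At least a fraction $\alpha=1/N$ of the accounts are genuine, where $N\ge2$. Take $p=2$. A natural approach is to run an offline decoder on each prefix and keep the newest coordinate of its answer. This meets two obstacles.

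First, accurate offline answers need not combine into an accurate trajectory. Index the accounts by $i\in[N]^T$ and put $a=\sqrt{N/2}$. Let $x_{i,t}$ equal $a$ if $i_t=1$, $-a$ if $i_t=2$, and $0$ otherwise. The panel has mean zero and covariance $I$, so every honest target has norm at most $\sqrt N+1$. At round $t$, the vector $(0,\dots,0,a)$ is therefore within $3\sqrt N$ of the prefix of every target, which is the optimal offline order. Keeping its newest coordinate in every round produces $(a,\dots,a)$. This has error $\sqrt{NT/2}$ against the honest pair $([n],0)$.

Second, slots must be assigned before they are needed. A group of $Wn$ accounts that have agreed so far can break into about $W/\alpha$ honest sets in the next round, arbitrarily far apart. That many slots must already be following the group. If the learner tracks overlapping groups, every overlap uses up part of a fixed supply of slots.

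## 4 The Class of Unsplittable Cells

A *cell* is a nonzero weight vector $w\in[0,1/n]^n$. For any nonzero, non-negative weights $w$, write $|w|=\sum_iw_i$ for the *mass* and $w(S)=\sum_{i\in S}w_i$. Let $\mathbb P_w$ and $\mathbb E_w$ refer to an index drawn from $w/|w|$. Let $m(w)$ and $\mathrm{Cov}(w)$ be the resulting mean and covariance of $x_i$, and put $\Sigma(w)=|w|\,\mathrm{Cov}(w)$. During round $t$, all vectors are restricted to the first $t$ blocks.

**Definition 2.** Let $w$ be a cell, $v$ a unit vector and $\kappa\in(0,1/2]$. Put $z_i=\langle v,x_i\rangle$ and $\pi(a)=\mathbb P_w(z_i>a)$. The cell is *$\kappa$-splittable along $v$* if there are $a<b$ with

$$
0<\pi(a)\le\tfrac12,\qquad b=a+2\big(\kappa\pi(a)\big)^{-1/p},\qquad \pi(b)\ge(1-\kappa)\pi(a). \tag{2}
$$

Condition (2) describes a wide slab that contains little of the mass beyond its left edge. It can be tested by sorting, since it suffices to try $a\in\{z_i\}$. If there is no such slab, the cell is concentrated along $v$ and locates the target of any honest set that it largely contains.

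**Theorem 3.** *Suppose that a cell $w$ of mass $W$ is $\kappa$-splittable along neither $v$ nor $-v$. Let $a_0$ be a median of $z_i$ under $\mathbb P_w$, and put $y_i=z_i-a_0$. Let $K\ge2p\kappa^{-1-1/p}$ and $D=3K(W/\alpha)^{1/p}$. Then:*

1. *$\mathbb P_w(y_i>s)\le(K/s)^p$ and $\mathbb P_w(y_i<-s)\le(K/s)^p$ for all $s>0$.*
2. *$\mathbb E_w|y_i|\le3K$.*
3. *If $(S,\mu)$ is honest and $w(S)\ge|S|/(2n)$, then $D\ge2K$ and $|\langle v,\mu\rangle-a_0|\le D$.*

The proof, given in Appendix A.1, is a region-growing argument in the style of Leighton and Rao (1999).

## 5 Online List Decoding with Two Budgets

The algorithm maintains a family of cells, each holding some slots. A cell is only ever replaced by cells with smaller weights, which inherit its slots and the trajectory written in them. We first decide what such a replacement may cost.

**The Drift Inequality:** Fix $\varepsilon\in(0,1]$. For a mass $W\in(0,1]$, define

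$$
\Phi(W)=1+\varepsilon W^{1/(3p)},\qquad \kappa(W)=\frac{W\Phi'(W)}4=\frac{\varepsilon W^{1/(3p)}}{12p}.
$$

In terms of the cumulative discarded mass $Q=1-W$, the function $\Phi(1)-\Phi(1-Q)$ is a convex, increasing Lyapunov function, and $\Phi'(W)$ is the current price of mass. Since $\Phi$ is concave and increasing,

$$
W'\le(1-\theta)W\quad\Longrightarrow\quad\Phi(W)-\Phi(W')\ge\Phi'(W)\,\theta W=4\kappa(W)\,\theta. \tag{3}
$$

Both budgets are expressed through $\Phi$. A cell of mass $W$ holds

$$
\ell(W)=\big\lfloor(1+\varepsilon)W\Phi(W)/\alpha\big\rfloor
$$

slots. We say that a cell $w$ *covers* an honest pair $(S,\mu)$ if

$$
w(S)\ge\frac{\Phi(|w|)}{1+\varepsilon}\cdot\frac{|S|}n. \tag{4}
$$

The uniform cell $(1/n,\dots,1/n)$ covers every honest pair. A covering cell satisfies $w(S)\ge|S|/(2n)$ and $|w|\ge\alpha/(1+\varepsilon)$.

**Lemma 4.** *Let $w$ cover $(S,\mu)$ and put $\kappa=\kappa(|w|)$. Suppose that $0\le w'\le w$, that $|w'|\le(1-\theta)|w|$, and that $w(S)-w'(S)\le2\kappa\theta|S|/n$. Then $w'$ covers $(S,\mu)$.*

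*Proof.* We have

$$
\frac{w'(S)}{|S|/n}\ \ge\ \frac{\Phi(|w|)}{1+\varepsilon}-2\kappa\theta\ \overset{(a)}{\ge}\ \frac{\Phi(|w|)-4\kappa\theta}{1+\varepsilon}\ \overset{(b)}{\ge}\ \frac{\Phi(|w'|)}{1+\varepsilon},
$$

where (a) uses $\varepsilon\le1$ and (b) is (3). ∎

### 5.1 Algorithm Design and Analysis

Set

$$
K_0=120p^2\varepsilon^{-3/2},\qquad\lambda=20K_0^2\alpha^{-1/p},\qquad\Gamma=(2/\alpha)^{1/p}.
$$

For a cell of mass $W$, we use

$$
\kappa=\kappa(W),\qquad K=K_0W^{-1/(2p)},\qquad D=3K(W/\alpha)^{1/p}.
$$

Since $(12p)^{1/p}<5$ and $1+1/p\le3/2$, we have $K\ge2p\kappa^{-1-1/p}$. These values are therefore admissible in Theorem 3. They satisfy

$$
KD=3K_0^2\alpha^{-1/p},\qquad D\le3K_0\alpha^{-1/p}. \tag{5}
$$

There are two operations on a cell.

- **Split.** Given $v,a,b$ satisfying (2), replace $w$ by the two cells $w^-_i=w_i\mathbf 1[z_i\le b]$ and $w^+_i=w_i\mathbf 1[z_i>a]$.
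- **Trim.** Given $v$, define $y_i$ as in Theorem 3 and put $\tau_i=(|y_i|-D)_+^2$. Replace $w_i$ by $w_i(1-\tau_i/\tau_{\max})$, where $\tau_{\max}=\max_{i:w_i>0}\tau_i$.

It remains to choose what a cell writes into its slots. Each operation moves the cell's mean on blocks that have already been written. The following rule adjusts the new block so that these movements do not accumulate with the number of rounds.

Fix a starting round $t_0$, and let $u_t$ be the weights in use at round $t\ge t_0$. On blocks $t_0,\dots,t$, put $m=m(u_t)$ and $A=2\lambda I-\Sigma(u_t)$. Let the subscript $o$ denote the old blocks $t_0,\dots,t-1$. We write

$$
\hat\mu_t=m_t+A_{t,o}A_{o,o}^{-1}(\hat\mu_o-m_o), \tag{6}
$$

with the second term omitted when $t=t_0$.

**Lemma 5.** *Let $\lambda>0$ be arbitrary. Let $u_{t_0}\ge u_{t_0+1}\ge\cdots$ be nonzero, non-negative weights such that, for each $t$, $\Sigma(u_t)\preceq\lambda I$ on blocks $t_0,\dots,t$. Then rule (6) ensures, for each $t$,*

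$$
\|\hat\mu_{t_0:t}-m(u_t)_{t_0:t}\|^2\le2\lambda/|u_t|.
$$

The proof is in Appendix A.2. The bound weakens as the mass falls, so we restart the rule a few times. A cell $w$ is in *stage* $j$ if $\Gamma^{-j-1}<|w|\le\Gamma^{-j}$.

---

**Algorithm 1: Online list decoding**

**Inputs:** $\alpha,p,\varepsilon$, and at each round $t$ a set $C_t$ of candidates for the first $t$ blocks.

Start with the uniform cell, holding all $L=\ell(1)$ slots. For $t=1,\dots,T$:

1. Receive the reports and $C_t$. Mark every cell as unsettled.
2. While some cell $w$ is unsettled:
   - Let $v_1$ be a top unit eigenvector of $\mathrm{Cov}(w)$. The test directions are $\pm v_1$ and $\pm(c-m(w))/\|c-m(w)\|$ for $c\in C_t\setminus\{m(w)\}$.
   - If $w$ is $\kappa$-splittable along a test direction, split it. Otherwise, if the top eigenvalue exceeds $\lambda$, trim it along $v_1$. Otherwise, mark it as settled.
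   - After a split or trim, discard any new cell of mass below $\alpha/(1+\varepsilon)$. Each remaining new cell $w'$ is unsettled and receives $\ell(|w'|)$ of the slots of $w$, with no slot shared. Leftover slots receive zeros from now on.
3. For each cell $w$, let $w_1\ge\dots\ge w_t=w$ be its settled ancestors in rounds $1,\dots,t$. Let $j$ be the stage of $w$, and let $t_0$ be the first round whose ancestor is in stage $j$. Write (6), with $u_t=\Gamma^jw$, into all the slots of $w$.

---

The candidates are used only to propose test directions, so the sets $C_t$ need not be short or consistent across rounds. We can now state the main result.

**Theorem 6.** *Algorithm 1 uses $L=\lfloor(1+\varepsilon)^2/\alpha\rfloor$ slots. Let $(S,\mu)$ be any honest pair such that each $C_t$ contains a point within distance $r$ of $\mu_{1:t}$. Then*

$$
\min_{l\in[L]}\|\hat\mu^{(l)}-\mu\|\le\sqrt{p+1}\,\Big(2r+2000\,p^2\varepsilon^{-3/2}\,\sigma\alpha^{-1/p}\Big).
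$$

*The algorithm is deterministic and performs at most $nL$ splits and trims in total. It runs in time polynomial in $n$, $d$, $1/\alpha$ and $\max_t|C_t|$.*

**Corollary 7.** *With at most $4/\alpha$ slots:*

1. *For $p=2$, a deterministic polynomial-time online algorithm has $\mathrm{Err}_T=O(\sigma/\sqrt\alpha)$.*
2. *For every $p\ge2$, a deterministic online algorithm with unrestricted running time has $\mathrm{Err}_T=O(p^{5/2}\sigma\alpha^{-1/p})$.*

*Proof.* Take $\varepsilon=1$. For part 1, Lemma 9 in Appendix A.3 supplies $n$ candidates with $r=7\sigma/\sqrt\alpha$. For part 2, let $C_t$ be the whole space, so that all directions are tested and $r=0$. ∎

**Remarks:** The corollary holds for every data set and for all honest pairs at once. It therefore covers adversaries who react to the learner's outputs. It also covers mixtures, in which every component of weight at least $\alpha$ that satisfies (1) is tracked without any separation assumption. The horizon need not be known.

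Theorem 6 transfers efficient offline results as well. For Gaussian data with identity covariance and any fixed $\eta>0$, Diakonikolas et al. (2018) obtain error $O_\eta(\alpha^{-\eta})$, with high probability, in polynomial time and with polynomially many samples. Taking $p\ge\max(2,1/\eta)$ gives the same rate online.

Our bounds are designed for a dishonest majority. They do not tend to zero as $\alpha\to1$, and we have not optimized the constants or the dependence on $p$.

### 5.2 Proof of Theorem 6

Every cell that is kept has mass at least $\alpha/(1+\varepsilon)\ge\alpha/2$, and so holds at least one slot.

**List Size Bound:** We show that a cell always has enough slots for its replacements. For a trim this holds because $\ell$ is non-decreasing.

Consider a split of a cell of mass $W$, and put $\theta=\pi(a)$. By (2), the new masses satisfy $W^+=\theta W\le W/2$ and $W^-\le(1-\theta+\kappa\theta)W$. Hence

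$$
\begin{aligned}
W^-\Phi(W^-)+W^+\Phi(W^+)
&\overset{(a)}{\le}(1-\theta+\kappa\theta)W\Phi(W)+\theta W\big(\Phi(W)-2\kappa\big)\\
&=W\Phi(W)+\kappa\theta W\big(\Phi(W)-2\big)\ \overset{(b)}{\le}\ W\Phi(W).
\end{aligned}
$$

Step (a) applies (3) to $W^+\le W/2$, and (b) uses $\Phi\le2$. Since $\lfloor x\rfloor+\lfloor y\rfloor\le\lfloor x+y\rfloor$, we obtain $\ell(W^-)+\ell(W^+)\le\ell(W)$.

**Survival of the Honest Set:** We show that if $w$ covers $(S,\mu)$, then so does one of its replacements.

For a split, both new cells have mass at most $(1-\theta/2)W$. Choose $w^-$ if $\langle v,\mu\rangle\le(a+b)/2$, and $w^+$ otherwise. Every sensor dropped by the chosen cell satisfies

$$
|\langle v,x_i-\mu\rangle|\ge(b-a)/2=(\kappa\theta)^{-1/p}.
$$

By (1) and Markov's inequality, at most $\kappa\theta|S|$ members of $S$ are dropped. Each has weight at most $1/n$, so Lemma 4 applies with $\theta/2$ in place of $\theta$.

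A trim is applied only when $w$ is splittable along neither $v_1$ nor $-v_1$. Since $|y_i|=\min(|y_i|,D)+\sqrt{\tau_i}$, we have

$$
\lambda<\mathbb E_wy_i^2\le2D\,\mathbb E_w|y_i|+2\,\mathbb E_w\tau_i\overset{(a)}{\le}18K_0^2\alpha^{-1/p}+2\,\mathbb E_w\tau_i,
$$

where (a) uses Theorem 3(2) and (5). As $W\ge\alpha/2$, it follows that

$$
\mathbb E_w\tau_i>K_0^2\alpha^{-1/p}\ge\frac{6p}\varepsilon\Big(\frac2\alpha\Big)^{1/(3p)}\ge\frac1{2\kappa}. \tag{7}
$$

In particular $\tau_{\max}>0$, so the trim is well defined whether or not $w$ covers an honest pair.

If $w$ covers $(S,\mu)$, Theorem 3(3) gives $|\langle v_1,\mu\rangle-a_0|\le D$. Thus $\tau_i\le\langle v_1,x_i-\mu\rangle^2$ for every $i$, and $\sum_{i\in S}w_i\tau_i\le|S|/n$. The trim removes a fraction $\theta=\mathbb E_w\tau_i/\tau_{\max}$ of the mass. By (7), the weight that it removes from $S$ is at most

$$
\frac{|S|}{n\tau_{\max}}\le2\kappa\theta\,\frac{|S|}n.
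$$

Lemma 4 applies again.

**Running Time:** Each new cell has strictly smaller support than the cell it replaces. For a split this follows from $\pi(b)>0$ and $\pi(a)\le1/2$, and a trim deletes a sensor with $\tau_i=\tau_{\max}$. Any given slot is therefore involved in at most $n$ operations. Each operation involves at least one slot, so there are at most $nL$ of them.

There are at most $L$ cells at any time, so the loop in step 2 is executed at most $(n+T)L$ times overall. Each execution needs one eigenvector and one sort per test direction. Step 3 solves one linear system per cell.

**Error Bound:** Covering cells are never discarded. Hence there is a line of ancestors $w_1\ge\dots\ge w_T$ such that $w_t$ is settled in round $t$ and covers $(S,\mu)$. Any slot of $w_T$ was held by all of these cells. Let $\hat\mu$ be its trajectory.

Fix a round $t$ and put $m=m(w_t)$. Choose $c\in C_t$ with $\|c-\mu_{1:t}\|\le r$. If $c\ne m$, then $v=(c-m)/\|c-m\|$ and $-v$ are test directions, so

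$$
\|c-m\|=\langle v,c-m\rangle\le r+|\langle v,\mu_{1:t}\rangle-a_0|+|\langle v,m\rangle-a_0|\overset{(a)}{\le}r+D+3K,
$$

where (a) uses parts 2 and 3 of Theorem 3. This bound is trivial if $c=m$. From $K\le D/2$ and (5), we conclude that

$$
\|m(w_t)-\mu_{1:t}\|\le2r+8K_0\alpha^{-1/p}. \tag{8}
$$

The masses $|w_t|$ are non-increasing and at least $\alpha/2=\Gamma^{-p}$. The stages therefore divide the horizon into at most $p+1$ intervals. Consider the interval $t_0,\dots,t_1$ of stage $j$. There the weights $u_t=\Gamma^jw_t$ are non-increasing and satisfy $1/\Gamma<|u_t|\le1$. Since $w_t$ is settled, $\Sigma(u_t)\preceq\mathrm{Cov}(w_t)\preceq\lambda I$. Lemma 5 gives

$$
\|\hat\mu_{t_0:t_1}-m(w_{t_1})_{t_0:t_1}\|\le\sqrt{2\lambda\Gamma}\le8K_0\alpha^{-1/p}.
$$

Together with (8) at $t=t_1$, this bounds the error on the interval by $2r+16K_0\alpha^{-1/p}$. Summing the squared errors over the intervals proves the theorem. ∎

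## 6 Lower Bounds

We now show that the dependence on $\alpha$ in Corollary 7 cannot be improved. The obstructions are already present offline, where bounds of this type are known (see Diakonikolas et al., 2018). We include a proof for our formulation.

**Theorem 8.** *Let $\alpha\le1/2$ and $p\ge2$. The following hold even if the learner sees all the data in advance.*

1. *With fewer than $\lfloor1/\alpha\rfloor$ slots, no finite error can be guaranteed.*
2. *For every $L$, there is a data set on which every list of $L$ trajectories has error at least $\sigma\alpha^{-1/p}/(3\sqrt p)$.*

**Proof outline:** Part 1 uses $\lfloor1/\alpha\rfloor$ distant groups of identical sensors. Part 2 rescales the panel of Section 3.1, which has a different honest target for each coordinate. Appendix B gives the details.

## 7 Conclusion

We have shown that committing to estimates online costs only a constant factor in list-decodable mean estimation, for every fixed moment assumption. Under bounded covariance, the optimal error and list size are attained together by a deterministic polynomial-time algorithm. The main tool is a bounded Lyapunov function whose drift pays both for overlap between cells and for lost honest data.

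The dependence on $p$ remains open. For sub-Gaussian data, taking $p$ of order $\log(1/\alpha)$ in Corollary 7 gives error $O(\log^3(1/\alpha))$, whereas the optimal offline rate is $\sqrt{\log(1/\alpha)}$.

## References

- M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. *STOC*, 2017.
- H. Chen, D. N. Sridharan, and D. Steurer. Outlier-robust mean estimation near the breakdown point via sum-of-squares. arXiv:2411.14305, 2024.
- Y. Cherapanamjeri, S. Mohanty, and M. Yau. List decodable mean estimation in nearly linear time. *FOCS*, 2020.
- I. Diakonikolas, D. M. Kane, and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.
- I. Diakonikolas, D. M. Kane, and D. Kongsgaard. List-decodable mean estimation via iterative multi-filtering. *NeurIPS*, 2020.
- I. Diakonikolas, D. M. Kane, D. Kongsgaard, J. Li, and K. Tian. List-decodable mean estimation in nearly-PCA time. *NeurIPS*, 2021.
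- I. Diakonikolas, D. M. Kane, D. Kongsgaard, J. Li, and K. Tian. Clustering mixture models in almost-linear time via list-decodable mean estimation. *STOC*, 2022.
- B. Hassibi, A. H. Sayed, and T. Kailath. *Indefinite-Quadratic Estimation and Control*. SIAM, 1999.
- D. M. Kane, I. Diakonikolas, H. Xiao, and S. Liu. Online robust mean estimation. *SODA*, 2024. arXiv:2310.15932.
- P. K. Kothari, J. Steinhardt, and D. Steurer. Robust moment estimation and improved clustering via sum of squares. *STOC*, 2018.
- T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 1999.
- M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.
- S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *Journal of Functional Analysis*, 1978.
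- D. Sarkar, S. Mukhopadhyay, and A. Sinha. Online learning for approximately-convex functions with long-term adversarial constraints. arXiv preprint, 2025.
- A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

## A Appendix

### A.1 Proof of Theorem 3

**Part 1.** Fix $\theta>0$. Starting from the median $a_0$, define

$$
a_{j+1}=a_j+2\big(\kappa\pi(a_j)\big)^{-1/p}
$$

for as long as $\pi(a_j)>\theta$. Each such $a_j$ has $0<\pi(a_j)\le1/2$. Since (2) fails, $\pi(a_{j+1})<(1-\kappa)\pi(a_j)$. The sequence therefore stops at some $a_J$ with $\pi(a_J)\le\theta$.

For $j<J$, we have $\pi(a_j)>\theta(1-\kappa)^{-(J-1-j)}$. Hence

$$
a_J-a_0\le2(\kappa\theta)^{-1/p}\sum_{l\ge0}(1-\kappa)^{l/p}\overset{(a)}{\le}2(\kappa\theta)^{-1/p}\,\frac p\kappa\le K\theta^{-1/p},
$$

where (a) uses $(1-\kappa)^{1/p}\le1-\kappa/p$. Taking $\theta=(K/s)^p$ gives the upper tail bound. The lower tail bound follows by replacing $v$ with $-v$.

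**Part 2.** By part 1,

$$
\mathbb E_w|y_i|\le K+\int_K^\infty2(K/s)^p\,ds=K+\frac{2K}{p-1}\le3K.
$$

**Part 3.** Since $W\ge\alpha/2$ and $K\ge8$, we have $D\ge3K/\sqrt2\ge2K\ge16$.

By (1), at most $|S|/4$ members of $S$ have $|\langle v,x_i-\mu\rangle|>2$. The other members therefore carry weight at least $|S|/(4n)\ge\alpha/4$. Suppose that $\langle v,\mu\rangle-a_0>D$. Then all of them have $y_i>D-2$, and part 1 gives

$$
\frac{\alpha}{4W}\le\Big(\frac K{D-2}\Big)^p.
$$

Thus $D-2\le2K(W/\alpha)^{1/p}=2D/3$, which contradicts $D\ge16$. The other side is symmetric. ∎

### A.2 Proof of Lemma 5

For $v$ supported on blocks $t_0,\dots,t$, define the surrogate

$$
G_t(v)=\max_{c\in\mathbb R}\Big\{c-\frac12\sum_iu_{t,i}\big(\langle v,x_i\rangle-c\big)^2\Big\}+\lambda\|v\|^2. \tag{9}
$$

The sum in (9) equals $v^\top\Sigma(u_t)v+|u_t|(\langle v,m\rangle-c)^2$. Maximizing over $c$ gives

$$
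G_t(v)=\langle v,m\rangle+\frac12v^\top Av+\frac1{2|u_t|}.
$$

By hypothesis $\lambda I\preceq A\preceq2\lambda I$, so $G_t$ is convex. Put $e=\hat\mu_{t_0:t}-m$. We track the Fenchel conjugate

$$
P_t=\sup_v\big\{\langle v,\hat\mu_{t_0:t}\rangle-G_t(v)\big\}=\frac12e^\top A^{-1}e-\frac1{2|u_t|},
$$

in which the supremum is attained at $v=A^{-1}e$.

At $t=t_0$ we have $e=0$, so $P_{t_0}\le0$. For $t>t_0$, rule (6) says that

$$
e=A\begin{pmatrix}A_{o,o}^{-1}e_o\\0\end{pmatrix}.
$$

The maximizer therefore vanishes on the new block, and

$$
P_t=\sup_{v_o}\big\{\langle v_o,\hat\mu_o\rangle-G_t(v_o,0)\big\}\overset{(a)}{\le}\sup_{v_o}\big\{\langle v_o,\hat\mu_o\rangle-G_{t-1}(v_o)\big\}=P_{t-1}.
$$

Step (a) holds because lowering the weights can only increase (9). Thus $P_t\le0$ for all $t$, and $\|e\|^2\le2\lambda\,e^\top A^{-1}e\le2\lambda/|u_t|$. ∎

### A.3 Candidates under Bounded Covariance

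The following routine is a version of the subspace filter of Diakonikolas et al. (2021). We include its analysis so that Corollary 7 is self-contained.

**Lemma 9.** *Given any prefix of the data, one can compute in deterministic polynomial time $n$ points such that the prefix of every honest target is within $7/\sqrt\alpha$ of one of them.*

*Proof.* Put $h=\lceil4/\alpha\rceil$ and start from the uniform cell. While $\Sigma(w)$ has $h$ orthonormal eigenvectors $v_1,\dots,v_h$ with eigenvalues $\lambda_l\ge4$, set

$$
B=\sum_{l=1}^h\frac{v_lv_l^\top}{\lambda_l},\qquad\tau_i=\|x_i-m(w)\|_B^2,
$$

where $\|x\|_B^2=x^\top Bx$. Then replace $w_i$ by $w_i(1-\tau_i/\tau_{\max})$, with the maximum taken over the support of $w$. The loop stops within $n$ steps. If $w$ becomes zero, the argument below shows that there is no honest pair, and we return arbitrary points.

Fix an honest pair, and let $m_S$ be the mean of $w$ restricted to $S$. Jensen's inequality gives

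$$
w(S)\,\big(m_S-m(w)\big)\big(m_S-m(w)\big)^\top\preceq\Sigma(w). \tag{10}
$$

Since $B^{1/2}\Sigma(w)B^{1/2}\preceq I$, this implies $w(S)\|m_S-m(w)\|_B^2\le1$. Consequently,

$$
\sum_{i\in S}w_i\tau_i\le\sum_{i\in S}w_i\|x_i-m_S\|_B^2+1\le\sum_{i\in S}w_i\|x_i-\mu\|_B^2+1\le\frac{|S|}n\cdot\frac h4+1\le\frac{|S|}{2n}\,h.
$$

On the other hand, $\sum_iw_i\tau_i=h$. Hence at most a fraction $|S|/(2n)$ of the weight removed in each step comes from $S$. The total weight removed is at most one, so $w(S)\ge|S|/(2n)$ throughout.

When the loop stops, let $\Pi$ be the projection onto the eigenspaces of $\Sigma(w)$ with eigenvalues at least $4$. Its rank is at most $h-1\le4/\alpha$. Return the points $c_i=m(w)+\Pi(x_i-m(w))$. Then

$$
c_i-\mu=\Pi(x_i-\mu)+(I-\Pi)(m(w)-m_S)+(I-\Pi)(m_S-\mu).
$$

By averaging over $S$, the first term has norm at most $2/\sqrt\alpha$ for some $i\in S$. By (10), the second has norm at most $\sqrt{8/\alpha}$. By (1) and $w(S)\ge|S|/(2n)$, the third has norm at most $\sqrt2$. The sum is at most $7/\sqrt\alpha$. ∎

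## B Proof of Theorem 8

Let $N=\lfloor1/\alpha\rfloor\ge2$. For part 1, divide the sensors into $N$ equal groups, each reporting a single stream. Each group forms an honest pair with its stream, and the streams can be placed arbitrarily far apart.

For part 2, take $d=L+1$ and $a=(N/2)^{1/p}/\sqrt p$. Index the sensors by $i\in[N]^d$. Coordinate $l$ of $x_i$ is $a$ if $i_l=1$, $-a$ if $i_l=2$, and $0$ otherwise. Let $S_l=\{i:i_l=1\}$, and let $e_l$ be the $l$-th standard basis vector. We claim that $(S_l,ae_l)$ is honest.

The set $S_l$ contains a fraction $1/N\ge\alpha$ of the sensors. For $i$ uniform in $S_l$ and a unit vector $v$, the variable $\langle v,x_i-ae_l\rangle$ has the law of $a\sum_{j\ne l}v_j\xi_jB_j$. Here the $\xi_j$ are uniform signs, the $B_j$ are Bernoulli with mean $2/N$, and all are independent. Therefore

$$
\mathbb E|\langle v,x_i-ae_l\rangle|^p\overset{(a)}{\le}a^pp^{p/2}\,\mathbb E\Big(\sum_{j\ne l}v_j^2B_j\Big)^{p/2}\overset{(b)}{\le}a^pp^{p/2}\cdot\frac2N=1.
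$$

Step (a) is Khintchine's inequality, and (b) uses $\sum_{j\ne l}v_j^2B_j\le1$ and $p\ge2$.

The $L+1$ targets are pairwise $\sqrt2\,a$ apart. One of them is therefore at distance at least $a/\sqrt2$ from every member of the list. Since $N\ge1/(2\alpha)$, we have $a/\sqrt2\ge\alpha^{-1/p}/(3\sqrt p)$. ∎

## C Extension to a Single Trusted Sensor

Fix the data and an honest pair $(S,\mu)$, with $p=2$. Suppose that the learner also observes, block by block, a random stream $x_\star$ satisfying $\mathbb E\langle v,x_\star-\mu\rangle^2\le\sigma^2$ for all unit $v$. On its own, this stream can have error $\sigma\sqrt d$. We use it only to decide which side of a cut to keep.

**Theorem 10.** *For every $\delta\in(0,1)$, there is a randomized online algorithm that writes one trajectory and satisfies*

$$
\|\hat\mu-\mu\|\le\frac{170\,\sigma}{\delta\sqrt\alpha}
$$

*with probability at least $1-\delta$ over $x_\star$ and its own randomness. It does not use $\alpha$, and it runs in expected polynomial time.*

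*Proof.* Put $s_0=48/\delta$. The algorithm maintains a set $U$, initially $[n]$, with weights $w=\mathbf 1_U/n$ and mass $W$. At each round, it repeats the following steps while the top eigenvalue of $\mathrm{Cov}(w)$ exceeds $s^2$, where $s=s_0W^{-1/4}$.

1. Let $v$ be a top unit eigenvector. Let $a_0$ be a median of the values $\langle v,x_i\rangle$, $i\in U$, chosen among those values. Put $R=\max_{i\in U}|\langle v,x_i\rangle-a_0|$.
2. For any $x$, let $y(x)$ be $\langle v,x\rangle-a_0$ clipped to $[-R,R]$, and put $g(x)=y(x)|y(x)|$.
3. Draw $\zeta$ uniformly from $[-R^2,R^2]$. Say that the draw *separates* $x$ and $x'$ if $\zeta$ lies between $g(x)$ and $g(x')$. Remove from $U$ every sensor separated from $x_\star$.

This is the squared-threshold rounding used in proofs of Cheeger's inequality. When the loop ends, the algorithm writes (6) with $t_0=1$, $u_t=w$ and $\lambda=s_0^2$. If $U$ becomes empty, it writes zeros from then on. The values $g(x_i)$, $i\in U$, span an interval of length at least $R^2$, so each draw removes a sensor with probability at least $1/2$. The expected number of draws is thus at most $2n$.

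**Bounding the Separation Probability:** Consider an ideal run that uses the same internal randomness, with $\mu$ in place of $x_\star$. It is independent of $x_\star$. The two runs agree until a draw separates $x_\star$ from $\mu$.

Condition on the past of the ideal run, and let $x$ be either $x_\star$ or the stream of a uniformly random member of $S$. With $\Delta=\langle v,x-\mu\rangle$, and since $s\ge1$,

$$
\mathbb E|g(x)-g(\mu)|\le\mathbb E\big[|\Delta|\,(2|y(\mu)|+|\Delta|)\big]\le2|y(\mu)|+1\le\frac{y(\mu)^2+2s^2}s.
$$

Zero is a median of the values $g(x_i)$, $i\in U$. A median minimizes the mean absolute deviation, and at least half of the values lie weakly on each side of it. Hence

$$
\mathbb E_w|g(x_i)-g(\mu)|\ge\max\Big\{\mathbb E_w|g(x_i)|,\ \tfrac12|g(\mu)|\Big\}\ge\max\Big\{s^2,\ \tfrac12y(\mu)^2\Big\}.
$$

Two points $x,x'$ are separated with probability $|g(x)-g(x')|/(2R^2)$. Let $W'$ be the mass after the draw. The last two displays show that the draw separates $x$ from $\mu$ with probability at most

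$$
\frac4s\,\mathbb E\Big[1-\frac{W'}W\Big]\overset{(a)}{\le}\frac{16}{s_0}\,\mathbb E\big[W^{1/4}-(W')^{1/4}\big],
$$

where (a) uses the concavity of $W^{1/4}$, as in (3). Telescoping, $x$ is ever separated from $\mu$ with probability at most $16/s_0=\delta/3$.

By Markov's inequality, the ideal run removes more than half of $S$ with probability at most $2\delta/3$. So, with probability at least $1-\delta$, the two runs coincide and the final set $U$ contains at least half of $S$.

**Bounding the Error:** On this event, $W\ge\alpha/2$ throughout. At the end of each round, $\Sigma(w)\preceq Ws^2I\preceq s_0^2I$. For the final weights $w$, Lemma 5 gives $\|\hat\mu-m(w)\|\le2s_0/\sqrt\alpha$.

Let $m_S$ be the mean of the streams in $S\cap U$. By (10), $\|m(w)-m_S\|\le s_0\sqrt{2/\alpha}$. By (1), $\|m_S-\mu\|\le\sqrt2$. The three bounds sum to at most $170/(\delta\sqrt\alpha)$. ∎
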